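# Learned Aggregation in Group-based Hierarchical Federated Learning: Near-Optimal Convergence under Unknown Group Heterogeneity

Claude

*Autonomous unpublished manuscript*

**Abstract—** In group-based hierarchical federated learning, the cloud samples client groups with unequal probabilities. The convergence theorem of Liu, Liu, Wei, Gao and Wang carries the sum $\Gamma_p$ of the inverse probabilities in its leading term, even when the rarely sampled groups are redundant. We improve this theorem under the same assumptions by changing only the cloud, which learns by online regression how to weight the groups at each time scale. The new leading term is determined by how well mixtures of groups imitate the global gradient. It is never of larger order than the best previous rate we know, and it can be smaller by an arbitrarily large factor. When frequently sampled groups can reproduce the global loss, the rare groups affect only an $\widetilde O(1/T)$ remainder. The cloud needs no group heterogeneity constants and no label statistics. We also prove a lower bound for every heterogeneity structure, sampling law and horizon. It shows that an algorithm told the structure in advance can improve our leading term by at most a logarithmic factor times the data imbalance within groups.

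**Index Terms—** Hierarchical federated learning, group sampling, non-IID, adaptive aggregation, lower bounds

## 1 Introduction

Hierarchical federated learning (HFL) places edge servers between the clients and the cloud. In the Group-FEL framework of Liu et al. [1], edge servers divide their clients into groups, and the cloud samples $S$ groups per round according to a vector $p$. Their main result [1, Theorem 5] bounds the mean squared gradient over $T$ rounds. With a tuned learning rate, its dependence on the horizon, grouping and sampling is

$$\sqrt{\gamma\,\Gamma\,\Gamma_p/(ST)},\qquad \Gamma_p=\sum_g 1/p_g, \tag{1}$$

where $\gamma$ and $\Gamma$ measure data imbalance within and across groups.

This bound conflicts with the purpose of group sampling. Concentrating $p$ on representative groups works well in the experiments of [1], but it makes $\Gamma_p$ very large. The best general rates we know for unequal participation [6]–[8] have the same feature. Their leading term contains the variance of an unbiased gradient estimate, which rare participants dominate.

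A rare group should matter little if other groups can stand in for it. However, the cloud does not know which groups can do so, or how accurately. Even the individual heterogeneity constants $\zeta_g$ are regarded in [1] as impractical to compute. We show that the cloud can learn what it needs during training, at a lower-order cost.

Our contributions are the following.

- We give a cloud aggregation rule and a convergence bound that adapts to the heterogeneity of all mixtures of groups at all length scales (Theorem 3).
- We derive explicit rates in which $\Gamma_p$ leaves the leading term or is multiplied by a measure of label skew (Corollary 6).
- We prove that the leading term is near-optimal for every heterogeneity structure simultaneously, against all randomized algorithms (Theorem 7).
- We show that the aggregation rule analyzed in [1] cannot achieve these rates, so the rule has to change (Proposition 10).

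Section 2 describes the framework and Section 3 analyzes its convergence. Section 4 proves the lower bounds. Section 5 discusses related works, and Section 6 concludes.

## 2 Group-based HFL Framework

### 2.1 System Architecture

There are $G$ disjoint groups. Client $i$ has $n_i$ data entries and loss $f_i$. With $n_g=\sum_{i\in g}n_i$ and $w_g=n_g/\sum_{g'}n_{g'}$, the group and global losses are

$$f_g=\sum_{i\in g}\frac{n_i}{n_g}f_i,\qquad f=\sum_g w_gf_g .$$

The sampled sets of groups are i.i.d. across global rounds and independent of the gradient noise. Group $g$ is included with probability $\pi_g=Sp_g>0$. Inclusions within a round may be arbitrarily dependent.

The imbalance parameters of [1] are $\Gamma=G\sum_gw_g^2$ and $\gamma=\max_g\gamma_g$, where $\gamma_g=|g|\sum_{i\in g}(n_i/n_g)^2$. In particular, $\gamma=1$ if the clients within each group hold equal amounts of data.

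### 2.2 Learning Algorithm

Clients and edge servers behave as in [1]. Given a model $x$, a sampled group runs $K$ group rounds, each consisting of $E$ local SGD steps with rate $\eta$ and a group aggregation. If the result is $x^g$, its *report* is $(x-x^g)/(\eta KE)$.

Let $\sigma^2>0$ bound the variance of a stochastic gradient. For $a\in\mathbb R^G$, define

$$\sigma_g^2=\frac{\gamma_g\sigma^2}{KE|g|},\qquad V(a)=\sum_g\frac{a_g^2\sigma_g^2}{\pi_g},\qquad B=\frac{\ln(3G)}{\min_g\pi_g}.$$

Thus $V(a)$ measures the noise per round incurred by using aggregation weights $a$.

A *probe at $x$* sends the same model $x$ in successive global rounds until every group $g$ has reported $\lceil B\pi_g\rceil$ times. It returns $U=(U_g)_g$, where $U_g$ is the average of the first $\lceil B\pi_g\rceil$ reports of $g$. We write $U^a=\sum_ga_gU_g$.

The cloud works in stages. Stage $j$ has length $N=2^j$ and splits the sequence of probes into time scales using the polynomials

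$$A_k(z)=2^{-k}\sum_{r=0}^{2^k-1}z^r,\quad P_k=2A_k-A_k^2,\quad Q_k=P_k-P_{k+1}\ (0\le k<j),\quad Q_j=P_j .$$

A polynomial $Q=\sum_rq_rz^r$ acts on a sequence by $(QU)_t=\sum_rq_rU_{t-r}$. The *score* of a model is the norm of the average of $U^w$ over $N$ fresh probes at that model. Below, $L$ is the smoothness constant and $\Delta\ge f(x_0)-\inf f$ is positive.

**Algorithm 1: Group-FEL with learned aggregation**

Set $\hat x=x_0$ and $J=\lfloor\log_2(T/(96B))\rfloor$. For $j=1,\dots,J$, with $N=2^j$:

1. Let $b$ be the score of $\hat x$. Set $\epsilon=b/16+\sqrt{L\Delta/N}$ and $v=\Delta/(\epsilon N)$.
2. For $t=-2N,\dots,-1$, set $x_t=x_0$ and take a probe $U_t$ there.
3. Set $\beta_0=0\in\mathbb R^{G(j+1)}$. Let $H_0$ be diagonal, with entry $\sigma_g^2/(B\pi_g)$ at index $(g,k)$.
4. For $t=0,\dots,N-1$:
   - Take a probe $U_t$ at $x_t$. Let $\Phi_t$ be the matrix with columns $(Q_kU_g)_t$.
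   - Set $d_t=\Phi_t\beta_t$ and $\lambda_t=(1+\|\Phi_tH_t^{-1}\Phi_t^\top\|_{\rm op})^{-1}$.
   - Set $x_{t+1}=x_t-\lambda_tv\,d_t/\|d_t\|$, with $0/0=0$.
   - Let $Y_t$ be the value of $U^w$ in a second probe at $x_t$.
   - Set $H_{t+1}=H_t+\Phi_t^\top\Phi_t$ and $\beta_{t+1}=\beta_t+H_{t+1}^{-1}\Phi_t^\top(Y_t-d_t)$.
5. Draw $t$ uniformly from $\{0,\dots,N-1\}$. If the score of $x_t$ is below $b$, set $\hat x=x_t$.

Return $\hat x$.

The vector $\beta_t$ holds one aggregation weight for each group and time scale. The noisy estimate $Y_t$ is used only to train these weights.

### 2.3 Cost Model

We count the expected number of global rounds, including all rounds spent on probes. Every round has the same expected training and group operation cost, so this count is proportional to the total cost in [1, Eq. (5)]. The additional storage and computation are at the cloud, which sees only group aggregates.

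## 3 Convergence Analysis

Throughout, $C$ and $c$ denote positive absolute constants whose values may change between occurrences.

### 3.1 Assumptions and Lemmas

We use the four assumptions of [1].

**Assumption 1.** Each stochastic gradient uses a fresh sample, is unbiased, and has variance at most $\sigma^2$.

**Assumption 2.** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 3.** $\|\nabla f_i(x)-\nabla f(x)\|\le\zeta$ for all $i$ and $x$.

**Assumption 4.** $\|\nabla f_g(x)-\nabla f(x)\|\le\zeta_g$ for all $g$ and $x$.

In [1] the noise bound is written without an expectation. Our upper bound needs only the variance form, and our hard instances satisfy the almost sure form.

For $a\in\mathbb R^G$, let $f^a=\sum_ga_gf_g$. The *heterogeneity profile* of the instance is

$$Z(a,\ell)=\sup_{\|x-y\|\le\ell}\big\|\nabla(f^a-f)(x)-\nabla(f^a-f)(y)\big\| .$$

It measures how much the error of the mixture $a$ can change over distance $\ell$. It is nondecreasing in $\ell$, with $Z(w,\ell)=0$ and $Z(0,\ell)\le L\ell$. Our rate is

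$$\mathcal E_T=\inf_{\epsilon>0}\{\epsilon^2+\mathcal R(\epsilon,T)\},\qquad \mathcal R(\epsilon,T)=\sum_{h=0}^\infty\ \min_{a\in\mathbb R^G}\Big\{Z\Big(a,\frac{\Delta}{2^h\epsilon}\Big)^2+\frac{2^hV(a)}T\Big\}. \tag{2}$$

Each term chooses the best trade-off between heterogeneity and noise at one length scale. The function $\mathcal R$ is nonincreasing in $\epsilon$, and

$$\mathcal E_{T'}\le (T/T')\,\mathcal E_T\qquad\text{for }0<T'\le T. \tag{3}$$

With $\sigma_{\min}=\min_g\sigma_g$, we allow any local learning rate

$$0<\eta\le\frac{\sigma_{\min}}{2LKE\sqrt{GT}\,(\sqrt{L\Delta T}+\zeta+\sigma)}. \tag{4}$$

Heterogeneity enters the tuning only here, and any crude upper bound on $\zeta$ suffices.

**Lemma 1.** A probe takes at most $8B$ rounds in expectation. If (4) holds and $\|\nabla f(x)\|\le\sqrt{L\Delta T}$, then a probe at $x$ satisfies, for every $a$,

$$\|\mathbb EU^a-\nabla f^a(x)\|^2\le V(a)/T,\qquad \mathbb E\|U^a-\mathbb EU^a\|^2\le4V(a)/B .$$

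*Proof:* Note that $\lceil B\pi_g\rceil\le2B\pi_g$. Apply Markov's inequality to $2^{-X}$, where $X$ is the binomial number of reports of a group in $r$ rounds. For $r\ge6B$, the probe lasts more than $r$ rounds with probability at most

$$\sum_g2^{2B\pi_g}e^{-r\pi_g/2}\le Ge^{-r\min_g\pi_g/4}.$$

These probabilities sum to at most $B$. The expected length is therefore at most $6B+1+B\le8B$.

Let $\delta_0$ be the largest root mean square distance of a local iterate from $x$. Each local iterate differs from $x$ by $\eta$ times a sum of at most $KE$ convex combinations of stochastic gradients. Hence

$$\delta_0\le\eta KE(\|\nabla f(x)\|+\zeta+\sigma+L\delta_0).$$

Condition (4) gives $\eta LKE\le1/2$, and then $L\delta_0\le\sigma_{\min}/\sqrt{GT}$.

A report is the sum of $\nabla f_g(x)$, a centered noise term with second moment at most $\sigma_g^2$, and a drift with root mean square at most $L\delta_0$. Its bias is thus at most $\sigma_g/\sqrt{GT}$, and its variance is at most $4\sigma_g^2$. Cauchy–Schwarz gives the first claim. Independence of the reports gives the second. □

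Every probe in Algorithm 1 meets the condition of Lemma 1. Indeed, $\|\nabla f(x_0)\|^2\le2L\Delta$, and a stage moves a distance of at most $vN\le\sqrt{\Delta N/L}$. So

$$\|\nabla f(x_t)\|\le2\sqrt{L\Delta N}\le\sqrt{L\Delta T}. \tag{5}$$

**Lemma 2.** For $|z|=1$, let $\varphi_k=\min\{2^k|1-z|,\,(2^k|1-z|)^{-1}\}$. Let $\oint$ denote the average over the unit circle.

(a) $\sum_{k\le j}Q_k=1$. Each $Q_k$ has degree below $2N$, and its coefficients have absolute sum at most $6$. Also $\oint|Q_j|^2\le9/N$.

(b) For $k<j$, we have $Q_k=(1-z^{2^k})M_k$ for a polynomial $M_k$ with $|M_k|\le4\varphi_k$ on the circle.

(c) $\sum_k\varphi_k^{1/2}\le C$ and $\oint\varphi_k^{3/2}\le C2^{-k}$.

*Proof:* Part (a) follows from $P_0=1$, from the fact that $A_k$ is an average, and from $\oint|A_j|^2=1/N$.

For (b), the identity $A_{k+1}=A_k(1+z^{2^k})/2$ gives $M_k=A_k(2-A_k-A_{k+1})/2$. Now use $|A_k|\le\min\{1,2/(2^k|1-z|)\}$ and $|1-A_k|\le\min\{2,2^{k-1}|1-z|\}$.

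The sum in (c) is dominated by two geometric series. The integral bound follows from $|1-e^{\mathrm i\vartheta}|\ge2|\vartheta|/\pi$ for $|\vartheta|\le\pi$. □

### 3.2 Main Theorem on Convergence

**Theorem 3.** Let Assumptions 1–4 and (4) hold, and let $T\ge1$. Algorithm 1 uses at most $T$ global rounds in expectation, and

$$\mathbb E\|\nabla f(\hat x)\|^2\le C\,\mathcal E_T+C\,\frac{(L\Delta B+V(w))\,G\,\iota^2}{T}, \tag{6}$$

where $\iota=\ln\big(2+T+(\zeta^2+L\Delta)/\sigma_{\min}^2\big)$.

*Proof:* Stage $j$ uses $6\cdot2^j$ probes. By Lemma 1, the expected number of rounds is at most $96B2^J\le T$. If $J<1$, then $T<192B$, and (6) follows from $\|\nabla f(x_0)\|^2\le2L\Delta$.

Otherwise, fix a stage and put $r_j=(L\Delta+V(w)/B)G\iota^2/N$. Let $\mathbb E'$ denote expectation conditional on the history through Step 1. Lemmas 4 and 5, proved in the next subsection, give

$$\frac1N\mathbb E'\sum_t\lambda_t\|d_t-\nabla f(x_t)\|^2\le C\big(\mathcal R(\epsilon,NB)+r_j\big),\qquad \mathbb E'\sum_t(1-\lambda_t)\le CG\iota^2. \tag{7}$$

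Here and below, $\sum_t$ runs over $0\le t<N$. Smoothness implies

$$f(x_{t+1})\le f(x_t)-\lambda_tv\big(\|\nabla f(x_t)\|-2\|d_t-\nabla f(x_t)\|\big)+Lv^2/2 .$$

Sum over $t$, and use $\Delta/(vN)=\epsilon$, $Lv\le\epsilon$ and Cauchy–Schwarz. This yields

$$\frac1N\mathbb E'\sum_t\lambda_t\|\nabla f(x_t)\|\le\tfrac32\epsilon+C\sqrt{\mathcal R(\epsilon,NB)+r_j}. \tag{8}$$

Let $X_{j-1}$ and $X_j$ be the values of $\|\nabla f(\hat x)\|$ before and after the stage. Let $X'$ be the gradient norm of the candidate in Step 5, and let $e$ and $e'$ be the absolute errors of the two scores. By Lemma 1, $\mathbb Ee^2$ and $\mathbb Ee'^2$ are at most $5V(w)/(NB)$. The selection rule gives

$$X_j\le\min\{X_{j-1},X'\}+e+e'. \tag{9}$$

Applying the $L^2$ triangle inequality to (9) over the stages shows that

$$\mathbb EX_j^2\le C(L\Delta+V(w)/B)\qquad\text{for all }j. \tag{10}$$

Fix any $\epsilon_*>0$. If $\epsilon<\epsilon_*$, then $X_{j-1}\le16\epsilon_*+e$.

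If $\epsilon\ge\epsilon_*$, then $\mathcal R(\epsilon,NB)\le\mathcal R(\epsilon_*,NB)$. For the index $t$ drawn in Step 5,

$$\min\{X_{j-1},X'\}^2\le\lambda_tX_{j-1}\|\nabla f(x_t)\|+(1-\lambda_t)X_{j-1}^2 .$$

Apply (7), (8) and $\epsilon\le(X_{j-1}+e)/16+\sqrt{r_j}$. Since $3/32<1/8$, Young's inequality gives

$$\mathbb E'\min\{X_{j-1},X'\}^2\le\tfrac18X_{j-1}^2+C\Big(\epsilon_*^2+\mathcal R(\epsilon_*,NB)+r_j+e^2+\frac{G\iota^2}NX_{j-1}^2\Big).$$

This bound also holds in the case $\epsilon<\epsilon_*$. Take expectations, use (9) and (10), and minimize over $\epsilon_*$ to obtain

$$\mathbb EX_j^2\le\tfrac14\mathbb EX_{j-1}^2+C(\mathcal E_{2^jB}+r_j).$$

By (3) and $T<192B2^J$, the last term is at most $C2^{J-j}$ times the right side of (6). Unrolling the recursion proves the theorem, because $\sum_{j\le J}4^{j-J}2^{J-j}\le2$ and $4^{-J}X_0^2\le CL\Delta B/T$. □

### 3.3 Proofs of Lemmas 4 and 5

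For $\beta\in\mathbb R^{G(j+1)}$ determined by the end of Step 1, write $\|\beta\|_H^2=\beta^\top H\beta$ and

$$\mathrm{Err}(\beta)=\frac1N\Big(\|\beta\|_{H_0}^2+\mathbb E'\sum_t\|\Phi_t\beta-\nabla f(x_t)\|^2\Big).$$

The first lemma shows that good weights exist. The second shows that the learned weights do nearly as well.

**Lemma 4.** Some $\beta$ satisfies $\mathrm{Err}(\beta)\le C\big(\mathcal R(\epsilon,NB)+V(w)/(NB)\big)$.

*Proof:* For $k<j$, let $a_k$ minimize $Z(a,2^kv)^2+V(a)/(2^kB)$. This minimum is the term $h=j-k$ of $\mathcal R(\epsilon,NB)$. Put

$$a_j=w,\qquad \beta=(a_0,\dots,a_j),\qquad \Sigma=\sum_{k\le j}\frac{V(a_k)}{2^kB}.$$

It suffices to prove $\mathrm{Err}(\beta)\le C\sum_{k<j}Z(a_k,2^kv)^2+C\Sigma$. First, $\|\beta\|_{H_0}^2/N\le\Sigma$, because $2^k\le N$.

Next, write

$$U_t^a=\nabla f(x_t)+\nabla(f^a-f)(x_t)+\nu_t^a+b_t^a,$$

where $\nu_t^a$ is the conditionally centered noise and $b_t^a$ is the conditional bias. Both are linear in $a$. We have $\Phi_t\beta=\sum_k(Q_kU^{a_k})_t$ and $\sum_kQ_k=1$, so the first summand contributes exactly $\nabla f(x_t)$. We bound the other three.

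*Heterogeneity.* The index $k=j$ contributes nothing. For $k<j$, put

$$W_{k,t}=\nabla(f^{a_k}-f)(x_t)-\nabla(f^{a_k}-f)(x_{t-2^k}).$$

This vanishes for $t\le0$ and has norm at most $Z(a_k,2^kv)$. Set it to zero for $t\ge N$, which changes no earlier filter output. By Lemma 2, $\sum_k|M_k|^2\le C$ on the circle. Parseval's identity and Cauchy–Schwarz give, on every sample path,

$$\sum_t\Big\|\sum_{k<j}(M_kW_k)_t\Big\|^2\le C\sum_{k<j}\sum_t\|W_{k,t}\|^2\le CN\sum_{k<j}Z(a_k,2^kv)^2 .$$

*Noise.* Noise terms at different times are orthogonal in $L^2$. Extend $V$ to complex vectors using $|a_g|^2$. Lemma 1, Parseval's identity and Lemma 2 give

$$\mathbb E'\Big\|\sum_{k<j}(Q_k\nu^{a_k})_t\Big\|^2\le\frac4B\oint V\Big(\sum_{k<j}Q_ka_k\Big)\le\frac CB\oint\Big(\sum_{k<j}\varphi_k^{1/2}\Big)\Big(\sum_{k<j}\varphi_k^{3/2}V(a_k)\Big)\le C\Sigma .$$

The term $k=j$ has second moment at most $36V(w)/(NB)\le36\Sigma$.

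*Bias.* Its norm is at most $6\sum_k\sqrt{V(a_k)/T}$. By Cauchy–Schwarz, the square of this is at most $72NB\Sigma/T\le\Sigma$.

Adding the three estimates proves the lemma. □

**Lemma 5.** We have $\mathbb E'\sum_t(1-\lambda_t)\le CG\iota^2$. Moreover, for every $\beta$,

$$\frac1N\mathbb E'\sum_t\lambda_t\|d_t-\nabla f(x_t)\|^2\le C\,\mathrm{Err}(\beta)+C\,\frac{V(w)G\iota^2}{NB}.$$

*Proof:* We have $\det H_{t+1}/\det H_t=\det(I+\Phi_tH_t^{-1}\Phi_t^\top)\ge1/\lambda_t$. Hence

$$\sum_t(1-\lambda_t)\le\ln\det(H_0^{-1}H_N).$$

By (5) and Lemmas 1 and 2(a), column $(g,k)$ of $\Phi_t$ has second moment at most $C(\zeta^2+L\Delta N+\sigma_g^2)$. The matching entry of $H_0$ is at least $\sigma_g^2/B$. The arithmetic–geometric mean inequality and Jensen's inequality therefore give

$$\mathbb E'\ln\det(H_0^{-1}H_N)\le G(j+1)\ln\Big(1+CNB\Big(1+\frac{\zeta^2+L\Delta N}{\sigma_{\min}^2}\Big)\Big)\le CG\iota^2 .$$

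For the second claim, condition on the history just before $Y_t$ is drawn, and let $\bar Y_t$ be its conditional mean. Let $\tilde\beta$ minimize the quadratic

$$\beta'\mapsto\|\beta'-\beta_t\|_{H_t}^2+\|\Phi_t\beta'-\bar Y_t\|^2 .$$

The minimum value is $(d_t-\bar Y_t)^\top(I+\Phi_tH_t^{-1}\Phi_t^\top)^{-1}(d_t-\bar Y_t)$, which is at least $\lambda_t\|d_t-\bar Y_t\|^2$. Completing the square gives

$$\lambda_t\|d_t-\bar Y_t\|^2+\|\beta-\tilde\beta\|_{H_{t+1}}^2\le\|\beta-\beta_t\|_{H_t}^2+\|\Phi_t\beta-\bar Y_t\|^2. \tag{11}$$

Also, $\beta_{t+1}=\tilde\beta+H_{t+1}^{-1}\Phi_t^\top(Y_t-\bar Y_t)$ and $\|\Phi_tH_{t+1}^{-1}\Phi_t^\top\|_{\rm op}=1-\lambda_t$. The conditional expectation of $\|\beta-\beta_{t+1}\|_{H_{t+1}}^2$ is thus at most

$$\|\beta-\tilde\beta\|_{H_{t+1}}^2+4(1-\lambda_t)V(w)/B .$$

Substituting into (11) and telescoping yields

$$\mathbb E'\sum_t\lambda_t\|d_t-\bar Y_t\|^2\le\|\beta\|_{H_0}^2+\mathbb E'\sum_t\|\Phi_t\beta-\bar Y_t\|^2+CG\iota^2V(w)/B .$$

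Finally, Lemma 1 gives $\|\bar Y_t-\nabla f(x_t)\|^2\le V(w)/T\le V(w)/(NB)$. Replacing $\bar Y_t$ by $\nabla f(x_t)$ on both sides proves the claim. □

### 3.4 Key Observations

The following corollary makes (2) explicit. The algorithm need not know $a$, $\bar\zeta$ or $\delta$.

**Corollary 6.** If $Z(a,\ell)\le\bar\zeta+\delta\ell$ for all $\ell$, then

$$\mathcal E_T\le C\sqrt{\frac{\Delta\,(LV(a)+\delta V(w))}T}+C\bar\zeta^2\ln\Big(2+\frac{L\Delta}{\bar\zeta^2}\Big),$$

where the last term is zero if $\bar\zeta=0$.

*Proof:* Take any positive $\epsilon$ with $\epsilon^2\ge\sqrt{\Delta(LV(a)+\delta V(w))/T}+\bar\zeta^2$. At the scale $\ell=\Delta/(2^h\epsilon)$, put $y=\epsilon/(L\ell)$ and $y'=\epsilon/(\delta\ell)$, with $y'=\infty$ if $\delta=0$.

- If $y\ge1$, the weights $0$ cost at most $\epsilon^2/y^2$ in (2).
- If $y<1\le y'$, the weights $a$ cost at most $2\bar\zeta^2+2\epsilon^2/y'^2+\epsilon^2y$.
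- If $y,y'<1$, the weights $w$ cost at most $\epsilon^2y'$.

The multiples of $\epsilon^2$ form geometric series. At most $1+\log_2^+(L\Delta/\epsilon^2)$ scales have $y<1$. Now let $\epsilon$ decrease to its lower limit. □

**First, the leading term is never worse than before.** Taking $a=w$ gives $\mathcal E_T\le C\sqrt{L\Delta V(w)/T}$, with no logarithmic factor. Since $\max_gw_g^2\le\Gamma/G$,

$$V(w)\le\frac{\sigma^2}{KE\,G}\cdot\frac{\gamma\Gamma\Gamma_p}{S}.$$

This already improves (1).

**Second, representative groups can be favored.** Take $a=p$ and $\bar\zeta=2\sum_gp_g\zeta_g$. Then

$$\mathcal E_T\le C\sqrt{\frac{L\Delta\sum_gp_g\sigma_g^2}{ST}}+C\bar\zeta^2\ln\Big(2+\frac{L\Delta}{\bar\zeta^2}\Big).$$

Each group enters in proportion to $p_g$, and $\Gamma_p$ is absent. For our rule, this is a precise form of the conjecture in [1, Section 5.1] that frequently sampled groups govern the system. There is no error floor, because the first bound holds at the same time.

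**Third, label skew can be exploited without knowing the labels.** Suppose that $f_g$ is a mixture of common $L$-smooth label losses with proportions $q_g$, and let $\bar q=\sum_gw_gq_g$. Corollary 6 applies with $\bar\zeta=0$ and $\delta=L\|\sum_ga_gq_g-\bar q\|_1$. Hence

$$\mathcal E_T\le C\min_a\sqrt{\frac{L\Delta}T\Big(V(a)+\Big\|\sum_ga_gq_g-\bar q\Big\|_1V(w)\Big)} .$$

If $\bar q$ lies in the span of the label vectors of some groups, this gives a bound independent of the sampling probabilities of all other groups. In contrast, $V(w)$ and $\Gamma_p$ diverge as those probabilities tend to zero.

For uniform $\bar q$ on a label set $\mathcal Y$, the choice $a=p$ multiplies $V(w)$ by at most $\sqrt{|\mathcal Y|}\sum_gp_g\,\mathrm{CoV}(g)$. Here $\mathrm{CoV}(g)=\|q_g-\bar q\|_2$ is the grouping criterion of [1, Eq. (31)], which therefore appears directly in the rate.

## 4 Optimality of Learned Aggregation

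### 4.1 Lower Bound for Every Profile

Fix an instance. Its *comparison class* consists of all instances, in any dimension, that

- have the same groups, data sizes and sampling law;
- satisfy Assumptions 1–4 and the bound $\Delta$ with the same constants; and
- have a profile with $\tilde Z(a,r)\le Z(a,r)$ for all $r>0$ and all $a$ with $\sum_ga_g=1$.

A competing algorithm may know $Z$. Before each round it decides whether to continue. In a round, it may query every client of a sampled group up to $KE$ times. Its queries and output may depend arbitrarily on all earlier answers and on its own randomness. It must use at most $T$ rounds in expectation on every instance of the class.

Let $\mathcal M_T$ be the infimum, over these algorithms, of the worst expected squared gradient norm of the output on the class.

**Theorem 7.** For every instance and every $T\ge1$ with $\mathcal E_T>0$,

$$\mathcal M_T\ge\frac{c\,\mathcal E_T}{\gamma\ln(2+L\Delta/\mathcal E_T)} .$$

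Consequently, (6) remains true with $\mathcal E_T$ replaced by $\gamma\ln(2+T)\,\mathcal M_T$.

*Proof:* The second statement follows from the first when $\mathcal E_T\ge L\Delta/T$. Otherwise, the remainder in (6) absorbs $\mathcal E_T$. We prove the first statement in three steps.

*A hard scale.* Put $\epsilon^2=c\,\mathcal E_T/\ln(2+L\Delta/\mathcal E_T)$. The term $h$ of $\mathcal R(\epsilon,T)$ is at most $(L\Delta/(2^h\epsilon))^2$. If every term were also below $\epsilon^2$, we would have

$$\mathcal E_T\le\epsilon^2\big(4+\log_2^+(L\Delta/\epsilon^2)\big),$$

which is false for a small absolute $c$. So some term $h$ is at least $\epsilon^2$. Set $\ell=\Delta/(2^h\epsilon)$ and $\tau=T/2^h$.

*A hard direction.* Define seminorms on $\mathbb R^G$ by

$$\Omega(a)=Z(w+a,\ell),\qquad \mathcal N(a)=\min_{a'}\big(\Omega(a-a')^2+V(a')/\tau\big)^{1/2}.$$

The choice of $h$ says that $\mathcal N(w)\ge\epsilon$. By the Hahn–Banach theorem, there is $u\in\mathbb R^G$ with $\langle u,w\rangle=1$ and

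$$\epsilon|\langle u,a\rangle|\le\mathcal N(a)\le\min\{\Omega(a),\sqrt{V(a)/\tau}\}\qquad\text{for all }a .$$

Apply this to $w$, to the coordinate vectors, to $a-w$, and to $(\pi_gu_g/\sigma_g^2)_g$. We obtain

$$\epsilon\le L\ell,\quad \epsilon|u_g|\le L\ell,\quad \epsilon|\langle u,a\rangle-1|\le Z(a,\ell),\quad \epsilon^2\sum_g\frac{\pi_gu_g^2}{\sigma_g^2}\le\frac1\tau. \tag{12}$$

*The hard instance.* Take the functions $F_0,F_1$ and the constant $C_1$ of Lemma 8 below, with $m=2^{h+2}$. Put $c_0=1/(84C_1\sqrt\gamma)$. Start at the origin, and give every client of group $g$ the loss

$$\tilde f_g(x)=c_0\epsilon\ell\,(F_0+u_gF_1)(x/\ell). \tag{13}$$

The global loss is $\tilde f(x)=c_0\epsilon\ell(F_0+F_1)(x/\ell)$. Its initial gap is at most $21m\,c_0\epsilon\ell\le\Delta$. By (12), each client loss has smoothness at most $2c_0C_1L\le L$.

If $\sum_ga_g=1$, then

$$\nabla(\tilde f^a-\tilde f)(x)=c_0\epsilon(\langle u,a\rangle-1)\nabla F_1(x/\ell).$$

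For the $g$-th coordinate vector $a$, we have $Z(a,\ell)\le2\min\{\zeta,\zeta_g\}$. Assumptions 3 and 4 therefore follow from (12). For general $a$ with $\sum_ga_g=1$,

$$\tilde Z(a,r)\le c_0C_1Z(a,\ell)\min\{2,r/\ell\}\le Z(a,r).$$

The last step uses $Z(a,\ell)\le\lceil\ell/r\rceil Z(a,r)$, which follows by subdividing a segment.

Lemma 9 supplies stochastic gradients satisfying Assumption 1, so (13) belongs to the comparison class. It also shows that, for a random choice of the instance, $\|\nabla\tilde f(\hat x)\|\ge c_0\epsilon/4$ with probability at least $1/2$. Hence $\mathcal M_T\ge c_0^2\epsilon^2/32$. □

### 4.2 Proofs of Lemmas 8 and 9

The hard function contains $m\ge4$ hidden *keys* $\theta_k\in\{\pm D^{-1/2}\}^D$. Its variables are $s\in\mathbb R$ and $y_1,\dots,y_m\in\mathbb R^D$. Each value of $s$ gives access to at most four keys, while a small gradient requires locating more than half of them.

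Fix the following smooth functions.

- Let $\chi\ge0$ be supported in $[-1,1]$, with integer translates summing to $1$.
- Let $\psi:\mathbb R\to[0,1]$ equal $1$ on $[-1,1]$ and vanish outside $(-2,2)$, with $|\psi'|\le2$.
- Let $\chi_k$ and $\psi_k$ be the $m$-periodizations of $\chi(\cdot-k)$ and $\psi(\cdot-k)$.
- Let $\Xi_k$ be the periodic antiderivative of $\chi_k-1/m$ with minimum $0$. Since $\int\chi=1$, it exists and satisfies $\Xi_k\le1$.
- Let $\phi$ be nonincreasing, equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,\infty)$.
- Let $\rho(y)=\varrho(\|y\|)y/\|y\|$, where $\varrho$ is concave, is the identity on $[0,2]$, and is constant on $[3,\infty)$.

The map $\rho$ is $1$-Lipschitz and satisfies $\|\rho(y)\|\le\min\{\|y\|,3\}$. Its second derivative is bounded independently of $D$. Define

$$F_0=\sum_k\Big(\tfrac12\|y_k\|^2-20\,\Xi_k(s)\,\phi(\|y_k-\theta_k\|)\Big),\qquad F_1=-\sum_k\psi_k(s)\langle\theta_k,\rho(y_k)\rangle,$$

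and put $F=F_0+F_1$.

**Lemma 8.** There is an absolute constant $C_1\ge1$ such that:

(a) $F(0)-\inf F\le21m$.

(b) $F_0$ and $F_1$ are $C_1$-smooth. If arbitrary vectors $\xi_k$ replace the keys in $F_1$, then $\|\nabla F_1\|\le C_1\max_k\|\xi_k\|$.

(c) If $\|y_k-\theta_k\|\ge1/2$ for at least $m/2$ indices, then $\|\nabla F\|>1/4$.

*Proof:* We have $F(0)=0$, and the $k$-th summand of $F$ is at least $\frac12\|y_k\|^2-\|y_k\|-20\ge-21$. This gives (a).

At most four summands of $F_1$ are active at any $s$, which gives its bounds in (b). In the Hessian of $F_0$, the $yy$ part is block diagonal with bounded blocks. The $ss$ entry has magnitude at most $20\sum_k|\chi_k'|\le C$. The $sy$ part has norm at most $C(\sum_k(\chi_k-1/m)^2)^{1/2}\le C$. This proves (b).

For (c), suppose that $\|\nabla F\|\le1/4$, and write $\phi_k=\phi(\|y_k-\theta_k\|)$. If $\|y_k\|>2$, then $\phi_k$ vanishes nearby and $\|\nabla_{y_k}F\|\ge\|y_k\|-1>1$. Hence $\|y_k\|\le2$ for every $k$.

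If $\chi_k(s)>0$, then $\psi_k(s)=1$. Since $\phi'\le0$, we get $\nabla_{y_k}F=(1+\kappa)(y_k-\theta_k)$ for some $\kappa\ge0$. Thus $\|y_k-\theta_k\|\le1/4$ and $\phi_k=1$. It follows that

$$\partial_sF_0=-20\Big(\sum_k\chi_k\phi_k-\frac1m\sum_k\phi_k\Big)\le-20\Big(1-\frac12\Big)=-10 .$$

At most two of the $\psi_k'(s)$ are nonzero, so $|\partial_sF_1|\le8$. Hence $|\partial_sF|\ge2$, a contradiction. □

**Lemma 9.** Let the keys be independent and uniform, and let $D$ be large enough. The losses (13) admit unbiased stochastic gradients with error at most $\sigma$ almost surely, such that every competing algorithm has $\|\nabla\tilde f(\hat x)\|\ge c_0\epsilon/4$ with probability at least $1/2$.

*Proof:* Put $\mu_g=\min\{1,(c_0C_1\epsilon u_g/\sigma)^2\}$ and $D_g=\lceil\mu_gD\rceil$. Take $D$ so large that $D_g\le2\mu_gD$ for all $g$. Write query points as $x=\ell\,(s,y_1,\dots,y_m)$.

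A group with $u_g=0$ answers exactly. For any other group, a query *reveals* a fresh uniformly random set of $D_g$ coordinates of each key with $\psi_k(s)>0$. Let $\xi_k$ equal $(D/D_g)\theta_k$ on this set and zero elsewhere. The answer is the gradient of (13), with $\xi_k$ in place of $\theta_k$ in $F_1$.

The answer is unbiased by linearity. We have $\|\xi_k-\theta_k\|^2=D/D_g-1\le1/\mu_g-1$, so Lemma 8(b) bounds its error by $\sigma$.

Call a key *exposed* once more than $D/4$ of its coordinates have been revealed. By Wald's identity, group $g$ answers at most $T\pi_g|g|KE$ queries in expectation. Since $|g|KE/\sigma^2=\gamma_g/\sigma_g^2$, (12) bounds the expected number of revealed coordinates by

$$8DT\sum_g\pi_g|g|KE\,\mu_g\le8Dc_0^2C_1^2\gamma\,2^h\le Dm/32 .$$

By Markov's inequality, more than $m/2$ keys are exposed with probability at most $1/4$. Likewise, the number of queries exceeds $n_*=8TKE\sum_g|g|$ with probability at most $1/8$.

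It remains to show that unexposed keys cannot be guessed. Fix $k$, and call a query or output a *hit* if $\|y_k-\theta_k\|<1/2$. Consider a second run with the same randomness, in which the term $\Xi_k\phi_k$ is deleted from $F_0$. The two runs choose the same points up to and including the first hit.

In the second run, the answers depend on $\theta_k$ only through its revealed coordinates. Its other signs therefore remain conditionally independent and uniform. Each coordinate $r$ with $y_{k,r}\theta_{k,r}\le0$ contributes at least $1/D$ to $\|y_k-\theta_k\|^2$, so a hit has fewer than $D/4$ such coordinates. While the key is unexposed, their conditional expected number is at least $3D/8$. Hoeffding's inequality bounds the conditional probability of a hit by $e^{-D/32}$.

Take $D$ so large that $m(n_*+1)e^{-D/32}\le1/8$. Apply a union bound over the keys and the first $n_*+1$ points. With probability at least $1/2$, at least $m/2$ keys remain unexposed and the output hits none of them. Lemma 8(c) completes the proof. □

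### 4.3 Compared with Unbiased Aggregation

The proof of [1, Theorem 5] concerns the rule

$$x_{t+1}=x_t-\alpha\sum_{g\text{ sampled}}\frac{w_g}{\pi_g}\,(\text{report of }g)$$

with $\alpha=\eta KE$. No choice of $\alpha$ lets this rule exploit redundancy.

**Proposition 10.** Let $T\ge2$, $\eta LKE\le1/2$ and $\alpha>0$. There is an instance with identical clients on which this rule satisfies

$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\ge\frac19\min\Big\{L\Delta,\sqrt{L\Delta V(w)/T}\Big\}.$$

*Proof:* Take $f_i(x)=\mu x^2/2$ with $0<\mu\le L$, start from $x_0^2=2\Delta/\mu$, and use independent symmetric noise $\pm\sigma$. A report equals $\kappa\mu x_t$, for a constant $\kappa\in(0,1]$, plus independent centered noise of variance at least $\sigma_g^2/4$. The sampled weights sum to one in expectation, so Jensen's inequality gives

$$\mathbb Ex_{t+1}^2\ge(1-2\alpha\mu)\mathbb Ex_t^2+\alpha^2V(w)/4 .$$

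Sum this up to time $t$ and then average over $t<T$. The mean squared gradient is at least

$$\frac{2\mu\Delta+\mu^2\alpha^2V(w)T/16}{1+2\alpha\mu T}.$$

If $\alpha LT\le1$, the choice $\mu=L$ gives $2L\Delta/3$. Otherwise, $\mu=1/(\alpha T)$ gives $2\Delta/(3\alpha T)$ and $\mu=L$ gives $\alpha LV(w)/48$. The larger of these is at least their geometric mean, $\sqrt{L\Delta V(w)/(72T)}$. □

On these instances, Corollary 6 gives $\mathcal E_T\le C\sqrt{L\Delta V(p)/T}$. The ratio $V(w)/V(p)$ is unbounded over sampling vectors.

## 5 Related Works

### 5.1 Hierarchical Federated Learning

Wang et al. [2] separate the divergence between groups from that within groups. Jiang and Zhu [3] treat partial participation, Fang et al. [4] correct drift at both levels, and Zhou et al. [5] compare aggregation topologies. These analyses use prescribed aggregation weights. Our system model and assumptions are those of Liu et al. [1].

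### 5.2 Unequal Participation and Collaboration

For equal weights, $\sqrt{L\Delta V(w)/T}$ corresponds to the average-delay rate of MIFA [6] and the average-time rates of Malenia SGD [7] and Ringleader ASGD [8]. FedStale [9] mixes fresh and stale updates. Tyurin [10] studies obstacles to closing the gap between homogeneous and heterogeneous rates. Dorn et al. [11] optimize client-specific windows, a precedent for averaging participants over different time scales.

The closest ideas come from collaborative optimization. Chayti and Karimireddy [12] use an auxiliary loss under a Hessian similarity bound, which anticipates the role of $\delta$ in Corollary 6. Even et al. [13] derive optimal collaboration from given bias bounds. MeritFed [14] learns aggregation weights by solving an auxiliary problem on the target loss. To our knowledge, no earlier rule is proved near-optimal simultaneously for all unknown heterogeneity profiles.

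### 5.3 Proof Techniques

Lemma 5 adapts the standard analysis of recursive least squares [15], [16]. The normalized descent inequality appears in [17], and selecting an iterate by validation appears in [18]. The filter $2A-A^2$ is Tukey's twicing [19], and the minima in (2) are $K$-functionals from interpolation theory [20]. The hard direction in Theorem 7 follows the hardest one-dimensional subproblem method [21]. Hidden random directions, soft projections and randomly masked gradients come from [22], [23]. We arrange the hidden directions around a periodic coordinate instead of along a chain.

## 6 Conclusion

We improved the convergence theorem for Group-FEL by letting the cloud learn its aggregation weights. The leading term adapts to unknown similarity among the groups. Up to the remainder in (6), the error is within a factor $O(\gamma\log T)$ of the best guarantee available to an algorithm that knows the heterogeneity profile.

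Several questions remain open. We have not removed the factor $\gamma\log T$, and we do not claim that the remainder is optimal. That remainder grows with $G/\min_g\pi_g$, so the gain requires a horizon in which every group is sampled many times. The analysis also uses a small local learning rate with a separate cloud step, and the rule has not been evaluated experimentally.

## References

[1] J. Liu, X. Liu, X. Wei, H. Gao, and Y. Wang, "Group formation and sampling in group-based hierarchical federated learning," *IEEE Trans. on Cloud Computing*, 2024, DOI 10.1109/TCC.2024.3482865.

[2] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," in *Proc. of AAAI*, 2022.

[3] X. Jiang and H. Zhu, "On the convergence of hierarchical federated learning with partial worker participation," in *Proc. of UAI*, 2024.

[4] W. Fang, D.-J. Han, E. Chen, S. Wang, and C. G. Brinton, "Hierarchical federated learning with multi-timescale gradient correction," in *Proc. of NeurIPS*, 2024.

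[5] Z. Zhou, Y. Li, and X. Lyu, "Unified analyses for hierarchical federated learning: Topology selection under data heterogeneity," in *Proc. of ICLR*, 2026.

[6] X. Gu, K. Huang, J. Zhang, and L. Huang, "Fast federated learning in the presence of arbitrary device unavailability," in *Proc. of NeurIPS*, 2021.

[7] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," in *Proc. of NeurIPS*, 2023.

[8] A. Maranjyan and P. Richtárik, "Ringleader ASGD: The first asynchronous SGD with optimal time complexity under data heterogeneity," arXiv:2509.22860, 2025.

[9] A. Rodio and G. Neglia, "FedStale: Leveraging stale client updates in federated learning," arXiv:2405.04171, 2024.

[10] A. Tyurin, "Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult," arXiv:2609.17483, 2026.

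[11] Y. Dorn *et al.*, "Beyond aggregate drift: Optimal client-specific windows in federated learning," arXiv:2610.15543, 2026.

[12] E. M. Chayti and S. P. Karimireddy, "Optimization with access to auxiliary information," *Trans. on Machine Learning Research*, 2024.

[13] M. Even, L. Massoulié, and K. Scaman, "On sample optimality in personalized collaborative and federated learning," in *Proc. of NeurIPS*, 2022.

[14] N. Tupitsa, S. Horváth, M. Takáč, and E. Gorbunov, "Federated learning can find friends that are advantageous," arXiv:2402.05050, 2024.

[15] T. L. Lai and C. Z. Wei, "Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems," *Annals of Statistics*, 1982.

[16] K. S. Azoury and M. K. Warmuth, "Relative loss bounds for on-line density estimation with the exponential family of distributions," *Machine Learning*, 2001.

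[17] A. Cutkosky and H. Mehta, "Momentum improves normalized SGD," in *Proc. of ICML*, 2020.

[18] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. on Optimization*, 2013.

[19] J. W. Tukey, *Exploratory Data Analysis*. Addison-Wesley, 1977.

[20] J. Bergh and J. Löfström, *Interpolation Spaces: An Introduction*. Springer, 1976.

[21] D. L. Donoho, "Statistical estimation and optimal recovery," *Annals of Statistics*, 1994.

[22] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, 2020.

[23] Y. Arjevani *et al.*, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, 2023.
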